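# Powers of the Circular Matérn Covariance Function: Infinite Divisibility on Spheres and on the Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive covariance function is infinitely divisible when all of its positive powers are again covariance functions. On Euclidean spaces every Matérn covariance has this property, by Grosswald's theorem on the t-distribution. On spheres a natural counterpart is the circular Matérn, which has Fourier coefficients $(\alpha^2+k^2)^{-\nu-1/2}$ and is proportional to the characteristic function of an integer-valued t-distribution. We show that Grosswald's theorem does not carry over, and we describe where it fails. The circular Matérn is infinitely divisible on spheres of every dimension if $\nu\le 1/2$ or $\alpha\le 1/\sqrt2$, and neither constant can be increased. For the remaining parameters, it is infinitely divisible on the $d$-sphere when $(\nu-1/2)(\alpha^d-2^{-d/2})$ is below a positive constant depending on $d$, and it is not when this product exceeds a second such constant. We also find the exact asymptotic position of the transition as $\alpha\to\infty$ and as $\nu\to\infty$. In particular, a t density with more than one degree of freedom loses its infinite divisibility when restricted to a sufficiently fine lattice through the origin.

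*Keywords:* infinite divisibility, positive definite functions, t-distribution

## 1. Introduction

Taking powers is a simple way to obtain new covariance models from old ones. Integer powers are always valid, but fractional powers need not be. The models that admit every positive power are called infinitely divisible, and they are also the ones that arise by exponentiating a Gaussian field. A leading Euclidean example is the Matérn correlation $M(\alpha\|\boldsymbol h\|)$, where $\alpha,\nu>0$ and

$$M(z)=\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu\mathcal K_\nu(z). \tag{1}$$

On the line this is the characteristic function of a scaled t-distribution with $2\nu$ degrees of freedom. Grosswald (1976) proved that this distribution is infinitely divisible by showing that $-\log M(\sqrt x)$ has a completely monotone derivative; see also Ismail (1977). Hence every positive power of the Matérn is valid in every dimension.

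On spheres, the Matérn can be combined with great circle distance $\theta$ only when $\nu\le1/2$ (Gneiting, 2013). Guinness and Fuentes (2016) studied replacements that allow any smoothness. One is the chordal Matérn $M(2\alpha\sin(\theta/2))$. Another is their circular Matérn, which we normalize as

$$\psi(\theta)=\sum_{j\in\mathbb Z}M(\alpha|\theta+2\pi j|)\ \propto\ \sum_{k\in\mathbb Z}\frac{e^{ik\theta}}{(\alpha^2+k^2)^{\nu+1/2}}. \tag{2}$$

They showed that (2) is valid on spheres of dimension up to three, and found that the two models fit their data almost identically. They also remarked that (2) gives the characteristic function of an integer-valued version of the t-distribution. Alegría et al. (2021) used the circular Matérn as a benchmark for a new family, and Huang and Li (2022) related it to Markov random fields on the circle.

The remark about the t-distribution raises the question of whether Grosswald's theorem holds for (2). The chordal Matérn inherits infinite divisibility by restriction, but wrapping around a circle does not commute with taking powers. On the circle the case $\nu\le1/2$ is elementary, because $\log\psi$ is then convex on $(0,2\pi)$. Bondesson et al. (1996) studied infinite divisibility under a different discretization, the integer part. We know of no earlier treatment of the question for (2), either on the integers or on spheres.

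In Section 2 we state our results. They locate the boundary of infinite divisibility up to constants in each fixed dimension, and to first order at its two ends. Section 3 gives the two power series representations on which the proofs rest. Section 4 applies the results to the integer-valued t-distribution and to log-Gaussian fields, and Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2. Infinite Divisibility on Spheres

We call $\psi$ *infinitely divisible on* $\mathbb S^d$ if $\psi(\theta(\boldsymbol x,\boldsymbol y))^t$ is positive definite on $\mathbb S^d$ for every $t>0$. The property passes from a sphere to spheres of lower dimension. Throughout we write

$$f=\log\psi,\qquad \eta=\nu-1/2 .$$

Let $P_n$ be the Gegenbauer polynomial of degree $n$ associated with $\mathbb S^d$, normalized by $P_n(1)=1$, so that $P_n(\cos\theta)=\cos n\theta$ when $d=1$. By Schoenberg (1942), a continuous function of $\theta$ is positive definite on $\mathbb S^d$ exactly when all of its Gegenbauer coefficients are nonnegative. Therefore $\psi$ is infinitely divisible on $\mathbb S^d$ if and only if

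$$\hat f_n:=\int_0^\pi f(\theta)P_n(\cos\theta)\sin^{d-1}\theta\,d\theta\ \ge0\qquad\text{for all }n\ge1. \tag{3}$$

Necessity holds because $(\psi^t-1)/t\to f$ uniformly as $t\to0$. Conversely, (3) makes $f$ plus a constant positive definite, and exponentiation preserves positive definiteness.

Our first result gives two conditions, each involving only one parameter, that suffice in all dimensions.

**Theorem 1.** *If $\nu\le1/2$ or $\alpha\le1/\sqrt2$, then the circular Matérn is infinitely divisible on $\mathbb S^d$ for every $d\ge1$.*

The next result shows how closely the region of infinite divisibility follows these two lines. Define

$$\lambda_d=\frac{d!\,2^{-d}(1-2^{-d})\,\zeta(d+1)}{\int_0^\pi\theta^{-1}\cos\theta\,\sin^d\theta\,d\theta},$$

where $\zeta$ is the Riemann zeta function. For example, $\lambda_1\approx0.58$ and $\lambda_2\approx1.55$.

**Theorem 2.** *Fix $d\ge1$ and $\varepsilon>0$.*

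*(a) For all sufficiently large $\alpha$, the circular Matérn is infinitely divisible on $\mathbb S^d$ if $\nu\le\frac12+(\lambda_d-\varepsilon)\alpha^{-d}$, and it is not if $\nu\ge\frac12+(\lambda_d+\varepsilon)\alpha^{-d}$.*

*(b) For all sufficiently large $\nu$, it is infinitely divisible on every sphere if $\alpha^2\le\frac12+(\frac98\log2-\varepsilon)/\nu$, and on no sphere if $\alpha^2\ge\frac12+(\frac98\log 2+\varepsilon)/\nu$.*

Up to constants, a single product governs the whole region not covered by Theorem 1.

**Theorem 3.** *For each $d\ge1$ there are constants $0<c_d<C_d<\infty$ with the following property. Let $\nu>1/2$, $\alpha>1/\sqrt2$, and*

$$Q=(\nu-1/2)(\alpha^d-2^{-d/2}).$$

*Then the circular Matérn is infinitely divisible on $\mathbb S^d$ if $Q\le c_d$, and it is not if $Q\ge C_d$.*

Theorem 1 is proved in Appendix A, and Theorems 2 and 3 in Appendix B. Together they show that both constants in Theorem 1 are sharp on each sphere.

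**Corollary 1.** *Fix $d\ge1$. For given $\nu$, the circular Matérn is infinitely divisible on $\mathbb S^d$ for all $\alpha$ if and only if $\nu\le1/2$. For given $\alpha$, it is infinitely divisible on $\mathbb S^d$ for all $\nu$ if and only if $\alpha\le1/\sqrt2$.*

*Proof.* Sufficiency is Theorem 1. If one parameter exceeds its bound, then $Q\to\infty$ as the other grows, and Theorem 3 applies. □

## 3. Power Series Representations of the Circular Matérn

Put $x=\cos\theta$, and expand around $x=0$:

$$\psi=\sum_{n\ge0}a_nx^n,\qquad f=\sum_{n\ge0}b_nx^n .$$

Suppose that the second expansion holds on $(-1,1)$ and that all but finitely many $b_n$ are nonnegative. Since $f$ is bounded, monotone convergence gives $\sum|b_n|<\infty$, so the expansion holds uniformly on $[-1,1]$. Each $x^n$ is positive definite on every sphere. Thus $b_n\ge0$ for all $n\ge1$ implies infinite divisibility on every sphere.

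The first representation expresses $a_n$ through a sum of exponential random variables. Such sums are classically linked to theta functions; see Biane et al. (2001).

**Lemma 1.** *Let $\mathcal E_0,\mathcal E_1,\dots$ be independent standard exponential variables, and set*

$$A_n=\frac{2^{n-2}}{n!}\left|\Gamma\!\left(\frac{n+i\alpha}{2}\right)\right|^2,\qquad T_n=\sum_{j\ge0}\frac{\mathcal E_j}{\alpha^2+(n+2j)^2}.$$

*For all $\alpha,\nu>0$, we have $a_n\propto A_n\,\mathrm E(T_n^\eta)$, with a positive factor independent of $n$, and $\psi=\sum a_nx^n$ on $[-1,1]$.*

We combine this with a variant of the log-convexity criterion of Warde and Katti (1971), which allows log-convexity to fail at the first step.

**Lemma 2.** *Let $r_n=a_{n+1}/a_n$. If $r_1\le r_2\le\cdots$ and $r_0\le(1+1/n)r_n$ for all $n\ge1$, then $\psi$ is infinitely divisible on every sphere.*

The second representation concerns $b_n$. Like Grosswald's argument, it uses boundary values in the complex plane. A standard integral (Digital Library of Mathematical Functions, 10.32.8) gives, for all $\nu>0$,

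$$M(z)=e^{-z}G(z),\qquad G(z)=\frac1{\Gamma(2\nu)}\int_0^\infty e^{-t}t^\eta(t+2z)^\eta\,dt. \tag{4}$$

Let $q=e^{-2\pi\alpha}$, and define

$$S(\theta)=\sum_{j\ge0}q^jG(\alpha(\theta+2\pi j)),\qquad F(\theta)=e^{-\alpha\theta}S(\theta),\qquad B(\theta)=\frac{F(2\pi-\theta)}{F(\theta)} .$$

Then $\psi(\theta)=F(\theta)+F(2\pi-\theta)=F(\theta)(1+B(\theta))$. By (4),

$$S(\theta)\propto \mathrm E(\theta+Y)^\eta,\qquad Y=V/(2\alpha)+2\pi N,$$

where $V$ is gamma with shape $1+\eta$, and $N$ is an independent geometric variable on $\{0,1,\dots\}$ with ratio $q$. So $S$ is analytic off $(-\infty,0]$ and continuous on $\operatorname{Re}\theta\ge0$.

Now let $0<\nu\le1$, $\operatorname{Re}\theta\ge0$ and $\operatorname{Im}\theta\le0$. The numbers $(\theta+t)^\eta$, $t>0$, lie in the sector between the arguments $0$ and $-\pi\eta/2$, whose opening is at most $\pi/4$. Hence $G(\alpha\theta)$ and $S(\theta)$ lie in that sector, and

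$$|\mathrm E(\theta+Y)^\eta|\ge\cos(\pi/8)\,\mathrm E|\theta+Y|^\eta, \tag{5}$$

with the same inequality for the integral defining $G$. For $y\ge0$, using principal arguments, put

$$\phi(y)=\alpha y+\arg S(-iy)+\arg(1+B(-iy)),$$

$$\chi(y)=\text{the multiple of }\pi\text{ nearest to }\alpha y+\arg S(\pi-iy).$$

Ties occur only on a discrete set and play no role. Finally, let $h_n(y)=\cosh^{-n}y$ and $w_n=-h_n'$, which is a probability density on $(0,\infty)$.

**Lemma 3.** *Let $0<\nu\le1$. Then $|B|<1$ on $0\le\operatorname{Re}\theta<\pi$, the expansion of $f$ holds for $|x|<1$, and*

$$\pi nb_n=\int_0^\infty\{\phi(y)-(-1)^n\chi(y)\}\,w_n(y)\,dy,\qquad n\ge1. \tag{6}$$

*Moreover $\phi\ge0$, $\chi\ge0$ and $\phi-\chi\ge-5\pi/4$. In particular, $b_n\ge0$ for odd $n$.*

In (6), $\phi$ comes from the singularity of $\psi$ at the origin, and $\chi$ counts its complex zeros on the line $\operatorname{Re}\theta=\pi$. The two contributions compete in even degrees. The lemmas are proved in Appendix C.

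## 4. Application to the t-distribution and log-Gaussian fields

Evaluate the t density with $2\nu$ degrees of freedom on the lattice $\delta\mathbb Z$, and normalize the values to sum to one. The probability of $\delta k$ is proportional to $(\alpha^2+k^2)^{-\nu-1/2}$, with $\alpha=\sqrt{2\nu}/\delta$. This distribution is infinitely divisible exactly when $\psi$ is infinitely divisible on $\mathbb S^1$. Theorems 1 and 3 therefore give the following.

**Corollary 2.** *The t-distribution with $2\nu$ degrees of freedom, restricted to $\delta\mathbb Z$, is infinitely divisible if $2\nu\le1$ or $\delta\ge2\sqrt\nu$. If $2\nu>1$, it fails to be infinitely divisible for all sufficiently small $\delta$.*

The failure thus occurs on fine lattices, where the distribution is closest to its infinitely divisible limit.

Next, let $X$ be a centered isotropic Gaussian field on $\mathbb S^d$ with continuous covariance function $K$. The second moment function of $e^X$ is proportional to $e^{K(\theta)}$, which is also the pair correlation function of the associated log-Gaussian Cox process (Møller et al., 1998). By (3), such a function can be proportional to the circular Matérn exactly when the latter is infinitely divisible on $\mathbb S^d$. Guinness and Fuentes (2016) estimated $\nu=0.419$ for ozone data and $\nu=1.459$ for climate model output. At the first value every range is possible in this role, whereas at the second all sufficiently short ranges are excluded.

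## 5. Discussion

The chordal and circular Matérn have the same smoothness and can be hard to separate in practice, but their powers behave differently. The chordal model is always infinitely divisible. The circular model is infinitely divisible when $\nu\le1/2$ or $\alpha\le1/\sqrt2$, and beyond those lines only in a region that narrows at both ends.

We have not found the exact boundary at intermediate parameter values, nor shown that it is a single curve. At both ends the obstruction comes from degree two. We conjecture that for all parameters the circular Matérn is infinitely divisible on $\mathbb S^d$ if and only if $\hat f_2\ge0$.

## Appendix A. Proof of Theorem 1

### A.1. The case $\nu\ge1/2$ with $\alpha$ small

We prove the following stronger statement, which is also needed in Appendix B.

**Claim.** *If $\eta\ge0$ and $\alpha^2\le3/5$, then $r_1\le r_2\le\cdots$. If also $\eta(\alpha^2-1/2)\le1/8$, then $\psi$ is infinitely divisible on every sphere.*

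By Lemma 1, $r_n=R_n\rho_n$, where $R_n=A_{n+1}/A_n$ and $\rho_n=\mathrm E T_{n+1}^\eta/\mathrm E T_n^\eta$. Standard properties of the gamma function give $R_n\to1$ and

$$R_0=\alpha\tanh(\pi\alpha/2),\qquad R_nR_{n+1}=\Pi(n):=\frac{n^2+\alpha^2}{(n+1)(n+2)} .$$

For real $t\ge2$,

$$(\log\Pi)''(t)\le-\frac{2(t^2-1)}{(t^2+1)^2}+\frac2{(t+1)^2}<0 .$$

Thus $\Pi(n+1)^2\ge\Pi(n)\Pi(n+2)$ for $n\ge2$, which says that $R_{n+1}/R_n\ge R_{n+3}/R_{n+2}$. Iterating and using $R_n\to1$ gives $R_{n+1}\ge R_n$ for $n\ge2$. Since $\tanh^2t\ge t^2/(1+t^2)$, we also have

$$\frac{R_2}{R_1}=\frac{2(1+\alpha^2)}{3\alpha^2}\tanh^2\frac{\pi\alpha}2\ge\frac{2(1+\alpha^2)}{3(\alpha^2+4/\pi^2)}>1 .$$

Next, the sequence $1/(\alpha^2+k^2)$ is log-convex at $k$ exactly when $2k^2\ge2\alpha^2+1$. This holds for $k\ge2$. At $k=1$, the square of the term divided by the product of its neighbors is

$$\Lambda=\frac{\alpha^2(\alpha^2+4)}{(\alpha^2+1)^2}=1+\frac{2\alpha^2-1}{(\alpha^2+1)^2}. \tag{7}$$

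The $T_n$ are built from the same variables $\mathcal E_j$, so the Cauchy–Schwarz inequality gives $T_n^2\le T_{n-1}T_{n+1}$ for $n\ge2$, and $T_1^2\le\max(1,\Lambda)T_0T_2$. Applying it again to the expectations gives

$$\rho_1\le\rho_2\le\cdots,\qquad \rho_0\le\max(1,\Lambda)^\eta\rho_1 .$$

This proves the first assertion. By Lemma 2, the second follows once

$$\max(1,\Lambda)^\eta R_0\le(1+1/n)R_n\qquad\text{for all }n\ge1. \tag{8}$$

If $\alpha^2\le1/2$, then $\Lambda\le1$, $2R_1/R_0=\coth^2(\pi\alpha/2)>1$, and $R_2/R_0=(1+\alpha^2)/(3\alpha^2)\ge1$. So (8) holds.

If $1/2<\alpha^2\le3/5$, then $R_0<0.651$ and $\Lambda^\eta\le e^{\eta(\alpha^2-1/2)}\le e^{1/8}$. The left side of (8) is therefore below $3/4$. On the right side, $2R_1=\alpha^2/R_0>3/4$, and for $n\ge2$,

$$(1+1/n)^2R_n^2\ge(1+1/n)^2\,\Pi(n-1)\ge\frac{(n+1)\{(n-1)^2+1/2\}}{n^3}\ge\frac9{16}.$$

This proves the claim.

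### A.2. The case $\nu=1/2$

By Lemma 3, only even $n\ge2$ need attention. Here $S$ is constant, and we denote $\phi$ and $\chi$ by $\phi_\alpha$ and $\chi_\alpha$. The function $\phi_\alpha(y)=\operatorname{Im}\log\cosh(\alpha(\pi+iy))$ is odd and increasing, and it gains $\pi$ over each interval of length $\pi/\alpha$. The function $\chi_\alpha$ jumps by $\pi$ at the points $(j+\frac12)\pi/\alpha$. Put $H(y)=\sum_{j\in\mathbb Z}h_n(y+j\pi/\alpha)$. Integrating (6) by parts gives

$$2\pi nb_n=\int_0^{\pi/\alpha}\Big\{H(y)-H\Big(\frac{\pi}{2\alpha}\Big)\Big\}\,d\phi_\alpha(y).$$

By the product formula for $\cosh$, $h_n$ is completely monotone in $y^2$, so it is a mixture of centered Gaussian functions. Hence $H$ is a mixture of periodized Gaussians. By the triple product (15) below, each of these is smallest at the half period. Therefore, for every $\alpha>0$,

$$\int_0^\infty(\phi_\alpha-\chi_\alpha)\,w_n\,dy\ge0 . \tag{9}$$

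### A.3. The case $\nu<1/2$

Again let $n\ge2$ be even. We first show that

$$|B(-iy)|\le q/\cos(\pi/8)\qquad\text{and}\qquad|B(-iy)|\le e^{-4\alpha}. \tag{10}$$

We have $|B(-iy)|=q|S(2\pi-iy)/S(-iy)|$. As $\eta<0$, the quantity $|t-iy|^\eta$ decreases in $t\ge0$, so the first bound follows from (5). In the same way,

$$|S(2\pi-iy)|\le\frac{|G(-i\alpha y)|}{(1-q)\cos(\pi/8)}.$$

The two terms of $S(-iy)=G(-i\alpha y)+qS(2\pi-iy)$ make an angle of at most $\pi/4$. Thus

$$|B(-iy)|^{-1}\ge1+\cos\tfrac\pi4\cos\tfrac\pi8\,(e^{2\pi\alpha}-1)\ge1+0.65(e^{2\pi\alpha}-1)\ge e^{1.3\pi\alpha},$$

which gives the second bound.

In the upper half plane, $-\log S$ is analytic with imaginary part in $[0,\pi/2]$, and it is real on the positive axis. Its Nevanlinna representation (Donoghue, 1974, Chapter II) therefore has no linear term, and the representing measure has a density bounded by $1/2$ and supported on the negative axis. After a change of variable this reads

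$$\log\frac{S(\pi-\pi u)}{S(\pi)}=\int_1^\infty\Big(\frac1{t-u}-\frac1t\Big)\xi(t)\,dt,\qquad0\le\xi\le\tfrac12 .$$

Define

$$\beta=\alpha+\frac1\pi\int_1^\infty\frac{\xi(t)}{t^2}dt,\qquad U(u)=\int_1^\infty\frac{u^2\,\xi(t)\,dt}{t(t^2-u^2)},\qquad W(u)=\int_1^\infty\frac{u^3\,\xi(t)\,dt}{t^2(t^2-u^2)},$$

and $Z=\pi\beta u+W$. At $\theta=\pi-\pi u$ we have $F=F(\pi)e^{U+Z}$. Since $U$ is even and $Z$ is odd, $B=e^{-2Z}$.

Write $v=y/\pi$. Taking $u=iv$ gives $\alpha y+\arg S(\pi-iy)=\beta y+\operatorname{Im}W(iv)\le\beta y$, so that

$$\chi\le\chi_\beta . \tag{11}$$

From now on take $u=1+iv$, which corresponds to $\theta=-iy$. Then $\operatorname{Re}Z>0$, and

$$\phi=\operatorname{Im}U+\operatorname{Im}\log\cosh Z,\qquad \alpha y\le\operatorname{Im}Z\le\alpha y+\pi/4. \tag{12}$$

The inequalities hold because $\operatorname{Im}Z-\alpha y$ is the mean of $\arg S(-iy)$ and $\arg S(2\pi-iy)$. Let

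$$J(y)=\int_1^\infty|t^2-u^2|^{-2}\xi(t)\,dt,$$

a nonincreasing function of $y>0$. Over the denominator $|t^2-u^2|^2$, the integrands of $\operatorname{Im}U$ and $W$ have numerators $2vt\,\xi(t)$ and $(u^3-u|u|^4/t^2)\xi(t)$. Hence

$$\operatorname{Im}U\ge2vJ,\qquad\operatorname{Im}W\ge(2v-3v^3-v^5)J,\qquad-(5v^2+v^4)J\le\operatorname{Re}W\le J. \tag{13}$$

*Suppose that $\alpha\le1/2$.* The function $S$ is a mixture of log-convex functions. So $F(\theta)$, $F(2\pi-\theta)$ and their sum are log-convex, and $2b_2=f''(\pi/2)\ge0$.

Now let $n\ge4$. By (10), $\operatorname{Re}Z\ge2\alpha$. Also $\operatorname{Im}\log\cosh Z$ increases with $\operatorname{Im}Z$. For $y\ge1/2$, (12) therefore gives

$$\phi(y)\ge\arctan\{\tanh(2\alpha)\tan(\alpha/2)\}\ge\tfrac\alpha2\tanh(2\alpha)\ge0.76\,\alpha^2 .$$

We have $\chi=0$ on $[0,y_0)$, where $y_0=\pi/(4\alpha)$. By Lemma 3,

$$\pi nb_n\ge0.76\,\alpha^2\{h_n(1/2)-h_n(y_0)\}-\tfrac{5\pi}4h_n(y_0).$$

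Since $y^{-1}\cosh y$ increases for $y\ge\pi/2$,

$$\frac{h_n(1/2)}{h_n(y_0)}\ge\left(\frac{\cosh(\pi/2)}{2\alpha\cosh(1/2)}\right)^4\ge\frac6{\alpha^2}.$$

Thus $\pi nb_n\ge(4.56-0.19-5\pi/4)\,h_n(y_0)>0$.

*Suppose that $\alpha\ge1/2$.* We compare with the model of smoothness $1/2$ and inverse range $\beta$. By (12),

$$\phi-\phi_\beta=\operatorname{Im}(U+\tau W),\qquad\tau=\int_0^1\tanh(\pi\beta u+tW)\,dt .$$

By (10), every $z$ on the segment from $\pi\beta u$ to $Z$ satisfies $|e^{-2z}|\le q/\cos(\pi/8)$. As $q\le e^{-\pi}$, this gives $|\tau-1|\le2.3q\le0.1$.

We also have $\operatorname{Im}\tau\ge-0.2v$. If $v\ge1/(4\alpha)$, this follows from $2.3q\le9.2\,\alpha e^{-2\pi\alpha}v\le0.2v$. If $v<1/(4\alpha)$, then both ends of the segment have imaginary part in $[0,\pi/2]$, by (12) and $\beta\le\alpha+1/(2\pi)$. In that case $\operatorname{Im}\tau\ge0$.

Combining these bounds with (13),

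$$\phi-\phi_\beta\ge J\{2v+1.8v-1.1(3v^3+v^5)-0.2v-0.1(5v^2+v^4)\}\ge Jv(3-4v^2-2v^4),$$

where the last step uses $2v\le1+v^2$ and $2v^3\le v^2+v^4$. By (6), (9) and (11),

$$\pi nb_n\ge\int_0^\infty D(y)\,\frac{v^2(3-4v^2-2v^4)}{\cosh^2y}\,dy,\qquad D(y)=\frac{\pi n\tanh y}{y\cosh^{n-2}y}\,J(y).$$

The function $D$ is nonnegative and nonincreasing. The polynomial factor changes sign once, from positive to negative, at some $y_*$. The integrals of $v^2$, $v^4$ and $v^6$ against $\cosh^{-2}y\,dy$ over $(0,\infty)$ are $1/12$, $7/240$ and $31/1344$. Therefore

$$\pi nb_n\ge D(y_*)\Big(\frac3{12}-\frac{28}{240}-\frac{62}{1344}\Big)\ge0 .$$

This completes the proof of Theorem 1. □

## Appendix B. Proofs of Theorems 2 and 3

We use two further lemmas, proved in Appendix C.

**Lemma 4.** *For each $d$ there is $\gamma_d>0$ with the following property. If $0<\eta\le1/2$ and $\alpha\ge1/2$, then $\hat f_n\ge0$ for all odd $n$, and for all even $n\ge2$ with $\eta\alpha^d\le\gamma_dn^{d/2}$.*

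**Lemma 5.** *Fix $d$, an even $n\ge2$, and $\eta_0>0$. As $\alpha\to\infty$, uniformly for $0\le\eta\le\eta_0$,*

$$\hat f_n=\alpha^{-d}\{L_d+o(1)\}-\eta\{\ell_n+o(1)\},$$

*where the constants satisfy $\ell_n\le\ell_2$, $\ell_2>0$ and $L_d/\ell_2=\lambda_d$.*

*Proof of Theorem 2(b).* Let $s=\nu+1/2$ and $p_k=(1+k^2/\alpha^2)^{-s}$, so that $p_1^2/p_2=\Lambda^s$. By (7), uniformly for bounded $c$ as $\nu\to\infty$,

$$\Lambda^s=e^{8c/9}+o(1)\qquad\text{when }\alpha^2=\tfrac12+c/\nu. \tag{14}$$

For the positive assertion, Theorem 1 lets us assume that $1/2<\alpha^2\le3/5$. The coefficient of $x^n$ in $\cos k\theta$ is zero for $|k|<n$, is $2^{n-1}$ for $|k|=n\ge1$, and is $O(|k|^n)$ in general. Differentiating (2) termwise gives $a_n/a_0=2^np_n(1+o(1))$ for $n\le3$. Hence

$$\frac{r_0}{r_1}=\Lambda^s(1+o(1)),\qquad\frac{r_0}{r_2}=\frac{p_1p_2}{p_3}(1+o(1))\to0 .$$

By (14), $r_0\le2r_1$ and $r_0\le r_2$ for large $\nu$. The monotonicity in the Claim of A.1 and Lemma 2 finish this part.

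For the negative assertion it suffices to treat $\mathbb S^1$. Place alternating weights $\pm1$ on four equally spaced points. Infinite divisibility then forces $f(0)-2f(\pi/2)+f(\pi)\ge0$, that is,

$$\psi(\pi/2)^2\le\psi(0)\psi(\pi).$$

Writing $\Sigma_j=\sum_{k\equiv j\ (\mathrm{mod}\ 4)}p_k$, this is equivalent to $\Sigma_1^2\le\Sigma_0\Sigma_2$, and so it implies $\Lambda^s\le\Sigma_0\Sigma_2/p_2$. Note that $\Lambda$ increases for $\alpha^2\le2$ and decreases afterwards. We obtain a contradiction for large $\nu$ in each of three ranges.

If $\alpha^2\le2$, then $\Sigma_0\Sigma_2/p_2\to2$ uniformly. But (14) gives $\Lambda^s\ge2e^{8\varepsilon/9}+o(1)$.

If $2\le\alpha^2\le s$, then $\Lambda^s\ge e^2+o(1)$. For $k>2$ we have

$$p_k\le\Big(1+\frac{k^2}s\Big)^{-s},\qquad\frac{p_k}{p_2}\le\Big(1+\frac{k^2-4}{s+4}\Big)^{-s}.$$

These bounds tend to $e^{-k^2}$ and $e^{4-k^2}$ and are $O(k^{-2})$ uniformly in $s\ge1$. So $\Sigma_0\Sigma_2/p_2\le3$ for large $s$.

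Finally let $\alpha^2\ge s$. The integrand in (4) is jointly log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). So $M$ is log-concave on $[0,\infty)$. It follows that $M(z+z')\le M(z)M(z')$ and that $M(z)^2/M(2z)$ is nondecreasing. Recall that $M(\sqrt s\,z)\to e^{-z^2/4}$ as $\nu\to\infty$. Thus $\mu:=M(2\pi\alpha)\le e^{-\pi^2}+o(1)$, and

$$\psi(0)\psi(\pi)\le\frac{2(1+\mu)}{(1-\mu)^2}M(\pi\alpha)\le3M(\pi\alpha).$$

On the other hand, $\psi(\pi/2)^2\ge M(\pi\alpha/2)^2\ge(e^{\pi^2/8}+o(1))M(\pi\alpha)$, and $e^{\pi^2/8}>3$. □

*Proof of Theorem 2(a).* Theorem 1 covers $\eta\le0$. Let $0<\eta\alpha^d\le\lambda_d-\varepsilon$, with $\alpha$ large. Lemma 4 gives $\hat f_n\ge0$ except possibly for a finite set of even $n$ depending only on $d$. For these, Lemma 5 gives $\alpha^d\hat f_n\ge\varepsilon\ell_2+o(1)>0$.

Conversely, let $\eta\alpha^d\ge\lambda_d+\varepsilon$. By part (b), there is $\eta_0$ such that infinite divisibility fails whenever $\eta\ge\eta_0$ and $\alpha\ge1$. For $\eta\le\eta_0$ and large $\alpha$, Lemma 5 gives $\hat f_2<0$. □

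*Proof of Theorem 3.* If $\alpha^2\le3/5$, then $Q$ is comparable to $\eta(\alpha^2-1/2)$, and the Claim of A.1 applies when $Q$ is small. If $\alpha^2\ge3/5$, then $Q$ is comparable to $\eta\alpha^d$. Small $Q$ then forces $\eta\le1/2$ and $\eta\alpha^d\le\gamma_d$, and Lemma 4 applies.

For the converse, choose $\alpha_0\ge1$ beyond which Theorem 2(a) holds with $\varepsilon=1$. If $\alpha\ge\alpha_0$ and $Q\ge\lambda_d+1$, infinite divisibility fails. If $\alpha\le\alpha_0$, then large $Q$ makes both $\nu$ and $\nu(\alpha^2-1/2)$ large, and Theorem 2(b) applies. □

## Appendix C. Proofs of lemmas

*Proof of Lemma 1.* Jacobi's triple product states that

$$\sum_{k\in\mathbb Z}e^{-tk^2}e^{ik\theta}=\prod_{j\ge1}(1-e^{-2jt})\big(1+e^{-(4j-2)t}+2e^{-(2j-1)t}x\big). \tag{15}$$

This is a power series $\sum\vartheta_n(t)x^n$ with nonnegative coefficients. Its Laplace transform in $t$, evaluated at $\beta^2>0$, is

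$$g(x)=\frac{\pi\cosh(\beta(\pi-\theta))}{\beta\sinh(\pi\beta)}.$$

We have $(1-x^2)g''-xg'=\beta^2g$, so the Taylor coefficients of $g$ satisfy $(n+1)(n+2)g_{n+2}=(n^2+\beta^2)g_n$. The initial values are $g_0=\pi/\{2\beta\sinh(\pi\beta/2)\}$ and $g_1=\pi/\{2\cosh(\pi\beta/2)\}$. Hence $g_n$ equals $A_n$ with $\alpha$ replaced by $\beta$. For $\beta^2=\alpha^2+z$ with $z\ge0$, the product formula for the gamma function gives

$$\frac1{A_n}\int_0^\infty e^{-zt}e^{-\alpha^2t}\vartheta_n(t)\,dt=\prod_{j\ge0}\frac{\alpha^2+(n+2j)^2}{z+\alpha^2+(n+2j)^2}=\mathrm Ee^{-zT_n}.$$

So $e^{-\alpha^2t}\vartheta_n(t)/A_n$ is the density of $T_n$. Now multiply (15) by $t^\eta e^{-\alpha^2t}/\Gamma(1+\eta)$ and integrate. The left side becomes the Fourier series in (2). Tonelli's theorem at $x=1$ justifies termwise integration on the right. □

*Proof of Lemma 2.* Normalize $a_0=1$ and put $e_j=jb_j$. Differentiating $\psi=e^f$ in $x$ gives $na_n=\sum_{j=1}^ne_ja_{n-j}$, so $e_1>0$. Suppose that $e_1,\dots,e_n\ge0$. Then $e_n\le na_n$. Subtracting $r_n$ times the $n$th identity from the next one gives

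$$e_{n+1}=a_{n+1}+\sum_{j=1}^ne_ja_{n-j}(r_n-r_{n-j})\ge a_{n+1}-\frac{e_nr_n}n\ge0 .$$

Thus $0\le b_n\le a_n$ for $n\ge1$. The series for $f$ therefore converges on $[-1,1]$, and its exponential is $\psi$. □

*Proof of Lemma 3.* We begin with an argument of Hermite–Biehler type. By (5), $F$ has no zeros in $\operatorname{Re}\theta\ge0$. On $\operatorname{Re}\theta=\pi$ we have $|B|=1$. On $\operatorname{Re}\theta=0$ we have $|B|<1$, because the two terms of $S(-iy)=G(-i\alpha y)+qS(2\pi-iy)$ make an acute angle. As $|\operatorname{Im}\theta|\to\infty$, $|B|\to e^{-2\alpha(\pi-\operatorname{Re}\theta)}$ uniformly in the strip. Hence $B_*=\sup_y|B(iy)|<1$, and the three lines theorem gives

$$|B(\theta)|\le B_*^{\,1-\operatorname{Re}\theta/\pi}.$$

Consequently $f=-\alpha\theta+\log S+\log(1+B)$ is analytic in $0<\operatorname{Re}\theta<\pi$. The cosine maps this strip conformally onto a domain containing the unit disc. So the expansion of $f$ holds for $|x|<1$, and

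$$b_n=-\frac1{2\pi i}\oint f(\theta)\frac{\sin\theta}{\cos^{n+1}\theta}\,d\theta,$$

with the contour surrounding $\pi/2$.

Move the contour to the lines $\theta=-iy$ and $\theta=\pi-\epsilon-iy$. Between them $f=O(1+|y|+\log(1/\epsilon))$, while the kernel decays like $e^{-n|y|}$. On the second line, replacing the kernel by its value at $\epsilon=0$ costs $O(\epsilon\log(1/\epsilon))$. Both kernels are then odd in $y$, so only $\operatorname{Im}f$ contributes. This is $O(1+|y|)$ uniformly in $\epsilon$. For $y>0$ it equals $\phi$ on the first line and tends to $\chi$ almost everywhere on the second. Dominated convergence gives (6).

The sector bounds give $\chi\ge0$ and $\phi-\chi\ge-\pi/4-\pi/2-\pi/2$. For the sign of $\phi$, note that $\psi(-iy)=M(-i\alpha y)+2\operatorname{Re}F(2\pi+iy)$, so

$$|\psi(-iy)|\sin\phi(y)=\frac{\pi}{2^\nu\Gamma(\nu)}(\alpha y)^\nu J_\nu(\alpha y), \tag{16}$$

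where $J_\nu$ is the Bessel function of the first kind. Its first positive zero exceeds $2.4$. Since $\phi$ is continuous and $\phi(0)=0$, we get $\phi>0$ for $0<\alpha y\le2.4$. Beyond that, $\phi\ge\alpha y-3\pi/4>0$. □

*Proof of Lemma 4.* Here $c$, $C$ and $K$ are positive absolute constants, and $c$ and $C$ may change from line to line. We first show that for even $m\ge2$,

$$b_m\ge-\frac{C\eta}m\quad\text{always},\qquad b_m\ge\frac{c\alpha^2}{m^2}\quad\text{if }m\ge K\alpha^2. \tag{17}$$

The variables $|\theta+Y|^\eta$ and $|\theta+Y|^{-1}$ are negatively correlated. With (5), this gives $|S'/S|\le C\eta\,\mathrm E(\operatorname{Re}\theta+Y)^{-1}$. Integrating horizontally, and using $\log(1+t)\le\sqrt t$ and $Y\ge V/(2\alpha)$, we get

$$\left|\log\left|\frac{S(2\pi-iy)}{S(-iy)}\right|\right|\le C\eta\,\mathrm E\log\Big(1+\frac{2\pi}Y\Big)\le C\eta\sqrt\alpha .$$

Also $|\arg S|\le\pi\eta/2$. Hence

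$$|B(-iy)-qe^{-2i\alpha y}|\le C\eta\sqrt\alpha\,e^{C\sqrt\alpha-2\pi\alpha}\le C\eta.$$

As $q\le e^{-\pi}$, it follows that $|\phi-\phi_\alpha|\le C\eta$. Since $\arg S(\pi-iy)\le0$, we have $\chi\le\chi_\alpha$. Now (6) and (9) give the first bound in (17).

For $\alpha y\le1$ we have $\chi=0$. In that range $|\psi(-iy)|\le2|S(-iy)|\le C$, because $|G(z)|\le C(1+|z|)$. So (16) gives $\phi\ge c(\alpha y)^{2\nu}\ge c(\alpha y)^2$ there. For $m\ge4\alpha^2$, Lemma 3 then yields

$$\pi mb_m\ge\frac{c\alpha^2}m\Big\{h_m\Big(\frac1{\sqrt m}\Big)-h_m\Big(\frac2{\sqrt m}\Big)\Big\}-\frac{5\pi}4h_m\Big(\frac1\alpha\Big)\ge\frac{c\alpha^2}m-4e^{-m/(4\alpha^2)},$$

using $\log\cosh y\ge y^2/4$ on $[0,2]$. This proves the second bound in (17).

Only finitely many $b_m$ can be negative, so we may integrate the series for $f$ termwise in (3). By Rodrigues' formula, the Gegenbauer coefficients of $x^m$ are nonnegative, and they vanish when $m-n$ is odd. This settles odd $n$, by Lemma 3. For even $m$ and $n$, the same formula gives

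$$\int_0^\pi\cos^m\theta\,P_n(\cos\theta)\sin^{d-1}\theta\,d\theta=\kappa_m\,\omega_{m,n},\qquad\omega_{m,n}=\prod_{j=0}^{n/2-1}\frac{m-2j}{m+d+1+2j}, \tag{18}$$

where $\kappa_m=\int_0^\pi\cos^m\theta\sin^{d-1}\theta\,d\theta\asymp m^{-d/2}$. The factor $\omega_{m,n}$ vanishes for $m<n$. It is nondecreasing in $m$ and nonincreasing in $n$.

Let $m_*$ be the least even integer at or above $K\alpha^2$. With sums over even $m$, (17) and (18) give

$$\hat f_n\ge\omega_{m_*,n}\Big(c\alpha^2\sum_{m\ge m_*}\frac{\kappa_m}{m^2}-C\eta\sum_{m\ge n}\frac{\kappa_m}m\Big)\ge\omega_{m_*,n}\big(c'\alpha^{-d}-C'\eta n^{-d/2}\big),$$

where $c',C'>0$ depend only on $d$. Take $\gamma_d=c'/C'$. □

*Proof of Lemma 5.* Write

$$f(\theta)=-\alpha\theta+\log G(\alpha\theta)+\log\frac{\psi(\theta)}{M(\alpha\theta)} .$$

The first term contributes nothing to $\hat f_n$, by symmetry about $\pi/2$.

For the second term, let $I_n(\theta)=\int_0^\theta P_n(\cos t)\sin^{d-1}t\,dt$, which is $O(\theta)$ and vanishes at $\pi$. By (4),

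$$\frac d{d\theta}\log G(\alpha\theta)=\eta\,\frac{\mathrm E(\theta+V/(2\alpha))^{\eta-1}}{\mathrm E(\theta+V/(2\alpha))^{\eta}} .$$

The fraction lies in $(0,1/\theta]$ and tends to $1/\theta$, uniformly in $0\le\eta\le\eta_0$. Integration by parts and dominated convergence give the contribution $-\eta(\ell_n+o(1))$, where $\ell_n=\int_0^\pi I_n(\theta)\theta^{-1}d\theta$.

Since $I_2=d^{-1}\cos\theta\sin^d\theta$, pairing $\theta$ with $\pi-\theta$ shows that $\ell_2>0$. Moreover, $\ell_n$ is the Gegenbauer coefficient of

$$-\log\theta=-\log\tfrac\pi2-\log\big(1-\tfrac2\pi\arcsin x\big),$$

whose nonconstant Taylor coefficients are nonnegative. So (18) gives $\ell_n\le\ell_2$.

For the third term, the derivative formula above gives $1-\eta/z\le-(\log M)'(z)\le1$. For large $\alpha$ we therefore have

$$0\le\log\frac{\psi(\theta)}{M(\alpha\theta)}\le\sum_{j\ne0}\frac{M(\alpha|\theta+2\pi j|)}{M(\alpha\pi)}\le Ce^{-\alpha(\pi-\theta)/2}.$$

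At $\theta=\pi-t/\alpha$ the term tends to $\log(1+e^{-2t})$, uniformly in $\eta$. As $P_n(-1)=1$, dominated convergence gives the contribution $\alpha^{-d}(L_d+o(1))$, with

$$L_d=\int_0^\infty t^{d-1}\log(1+e^{-2t})\,dt=(d-1)!\,2^{-d}(1-2^{-d})\zeta(d+1).$$

Thus $L_d/\ell_2=\lambda_d$. □

## References

Alegría, A., Cuevas-Pacheco, F., Diggle, P., Porcu, E., 2021. The $\mathcal F$-family of covariance functions: a Matérn analogue for modeling random fields on spheres. arXiv:2101.05394.

Biane, P., Pitman, J., Yor, M., 2001. Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. Bulletin of the American Mathematical Society 38, 435–465.

Bondesson, L., Kristiansen, G.K., Steutel, F.W., 1996. Infinite divisibility of random variables and their integer parts. Statistics and Probability Letters 28, 271–278.

Digital Library of Mathematical Functions. URL: https://dlmf.nist.gov/.

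Donoghue, W.F., 1974. Monotone Matrix Functions and Analytic Continuation. Springer.

Gneiting, T., 2013. Strictly and non-strictly positive definite functions on spheres. Bernoulli 19, 1327–1349.

Grosswald, E., 1976. The Student t-distribution of any degree of freedom is infinitely divisible. Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 36, 103–109.

Guinness, J., Fuentes, M., 2016. Isotropic covariance functions on spheres: some properties and modeling considerations. Journal of Multivariate Analysis 143, 143–152.

Huang, C., Li, A., 2022. The circular Matérn covariance function and its link to Markov random fields on the circle. arXiv:2201.12856.

Ismail, M.E.H., 1977. Bessel functions and the infinite divisibility of the Student t-distribution. Annals of Probability 5, 582–585.

Møller, J., Syversveen, A.R., Waagepetersen, R.P., 1998. Log Gaussian Cox processes. Scandinavian Journal of Statistics 25, 451–482.

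Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum 34, 335–343.

Schoenberg, I.J., 1942. Positive definite functions on spheres. Duke Mathematical Journal 9, 96–108.

Warde, W.D., Katti, S.K., 1971. Infinite divisibility of discrete distributions, II. Annals of Mathematical Statistics 42, 1088–1090.
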